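# Polynomially Many Choke Points Explain Every Polynomial Constraint of a Recursive Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The tetrad representation theorem traces each structurally vanishing tetrad difference to one node of a graph, a choke point. We prove a representation theorem for arbitrary polynomial equations. Consider a recursive linear structural model with freely varying parameters, $n$ measured variables, and any number of latent variables. We show that the latent projection onto some $O(n^{28})$ of its variables entails exactly the same polynomial equations among the covariances and total effects of the measured variables. Consequently every polynomial, Kelley's pentad for example, has a finite list of separation patterns, and it vanishes structurally if and only if the graph fits one of them. For a polynomial with rational coefficients the list is computable, though we do not write any list out.

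## 1 Introduction

In a recursive linear structural model, each variable is a linear combination of its parents in a directed acyclic graph, plus an error. Some variables are measured and the rest are latent. A polynomial equation among the measured covariances is a *structural constraint* if it holds for all values of the parameters. Such constraints are evidence about the latent part of the graph, provided we know which graphs entail them.

For the tetrad difference $\sigma_{13}\sigma_{24}-\sigma_{14}\sigma_{23}$, the answer is the tetrad representation theorem of Spirtes, Glymour, and Scheines (1993). The difference vanishes structurally exactly when there is a *choke point*, a node that lies on the same side of every trek between $\{1,2\}$ and $\{3,4\}$. Shafer, Kogan, and Spirtes (1995) simplified this condition and extended it to sets of tetrad differences. They also framed the subject more widely, as the study of all constraints that amount to the vanishing of a polynomial in the symbols attached to the graph.

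Sullivant, Talaska, and Draisma (2010) settled the case of minors: a $k\times k$ minor vanishes structurally exactly when fewer than $k$ nodes, each assigned to a side, intercept all the relevant treks. But many constraints are not minors. They include the pentad of Kelley (1928), its relatives in factor analysis (Drton, Sturmfels, and Sullivant 2007), and the constraint of Verma and Pearl (1990). Drton, Robeva, and Weihs (2020) explain a class of these by nested determinants and restricted trek separation, and van Ommen and Drton (2022) give a graphical notation for many of them. These results leave open whether every constraint is due to a few nodes that block paths. A fixed polynomial might conceivably vanish for a reason spread over arbitrarily many latent variables.

We show that this never happens. The *latent projection* (Verma and Pearl 1990) onto a set $Z$ of nodes records which pairs in $Z$ are joined by a directed path, or have a common cause, outside $Z$. It forgets everything else, including whether these connections share nodes.

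**Main theorem.** *In a recursive linear model with freely varying parameters and $n$ measured variables, there is a set $Z$ of $O(n^{28})$ variables, containing the measured ones, whose latent projection entails exactly the same polynomial equations among the measured covariances and total effects as the original model.*

The members of $Z$ are nodes of the given graph, and the projection is determined by separation statements about them. This is what makes the result a representation theorem (Theorem 4.1).

The closest earlier result is the cut-covering lemma of Kratsch and Wahlström (2020), sharpened for acyclic graphs by He, Li, and Wahlström (2021). Together with trek separation, it yields a small set $Z$ that preserves the vanishing minors. That argument depends on the equality of ranks and minimum cuts, which has no known counterpart for other polynomials. We keep its idea of bounding the number of nodes that cannot be bypassed, and we use triangular matrices of low rank in the manner of Frankl (1982). In place of cuts we use derivatives with respect to the edge symbols.

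Section 2 describes projections in terms of the graph alone. Section 3 attaches symbols to the graph and proves the main theorem as a statement about polynomials. Section 4 gives the statistical consequences, and Section 5 describes the limits of the result.

## 2 Projections in a Directed Acyclic Graph

A *diagram* $G$ is a finite directed acyclic graph together with a reflexive symmetric relation $\sim$ on its nodes. If $y\sim y'$, we say that $y$ and $y'$ are *linked*; later this will mean that their errors may be correlated. In an ordinary directed acyclic graph, each node is linked only to itself.

We order the nodes so that $u<w$ whenever $u\to w$. All paths are directed, and a single node counts as a path. A *trek* between $z$ and $z'$ is a pair of paths, its two *sides*, that start at linked nodes and end at $z$ and $z'$.

Given a set $Z$ of nodes and a node $y$, let $Z(y)$ be the set of $z\in Z$ that can be reached from $y$ by a path whose only node in $Z$ is $z$. Thus $Z(y)=\{y\}$ when $y\in Z$.

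The *projection* $G[Z]$ is the diagram on $Z$ in which

1. $z\to z'$ if $z\ne z'$ and $G$ has a path from $z$ to $z'$ with no interior node in $Z$;
2. $z\sim z'$ if $z\in Z(y)$ and $z'\in Z(y')$ for some nodes $y\sim y'$ of $G$.

**Lemma 2.1** *Suppose $W\subseteq Z$. Then $W(y)=\bigcup_{z\in Z(y)}W(z)$ for every node $y$. For $z\in Z$, the set $W(z)$ is the same in $G$ as in $G[Z]$. Moreover, $(G[Z])[W]=G[W]$.*

*Proof.* For the first statement, split a path at its first node in $Z$, and conversely concatenate paths. For the second, and for the edges in the third, split a path at all its nodes in $Z$. The statement about links follows from the first two statements. ∎

Fix a set $O$ of $n\ge1$ nodes, to be regarded as measured. A *pattern* is a diagram $\Pi$ whose nodes include $O$. We say that $G$ *fits* $\Pi$ if the other nodes of $\Pi$ can be identified with distinct nodes of $G$ outside $O$ so that, for the resulting set $Z$, every edge and link of $G[Z]$ belongs to $\Pi$. This asks for two kinds of separation:

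1. If $z\ne z'$ and $\Pi$ lacks the edge $z\to z'$, then every path from $z$ to $z'$ passes through another node of $Z$.
2. If $z$ and $z'$ are not linked in $\Pi$, then in every trek between them, some side meets $Z$ before its last node.

The choke point condition has this form. Treks between nodes of $Z$ in $G$ correspond to treks in $G[Z]$ with the same nodes of $Z$ on each side. So whether $x$ is a choke point between two subsets of $O$ depends only on $G[O\cup\{x\}]$, and the property survives the deletion of edges and links.

## 3 Path Sums and Covariance Structures

Attach a symbol $\lambda_{yz}$ to each edge $y\to z$, and a symbol $\omega_{yy'}=\omega_{y'y}$ to each linked pair. Let $\mathbb F$ be the field of real rational functions in the edge symbols. The *path sum* $P(y,z)$ is the sum, over all paths from $y$ to $z$, of the product of the edge symbols. Thus $P(y,y)=1$, and $P(y,z)=0$ exactly when there is no path. Since a path uses an edge at most once,

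$$\frac{\partial P(s,t)}{\partial\lambda_{yz}}=P(s,y)\,P(z,t).\tag{1}$$

The *trek sum* is

$$\Sigma(z,z')=\sum_{y\sim y'}\omega_{yy'}P(y,z)P(y',z'),$$

where the sum is over ordered pairs.

A *relation* of a family of polynomials is a real polynomial that becomes identically zero when the family is substituted into it. A *constraint* of $G$ is a relation of the entries of the matrices $\Sigma_{OO}$ and $P_{OO}$.

**Lemma 3.1** *If $O\subseteq Z$, the matrices $P_{ZZ}$ and $\Sigma_{ZZ}$ of $G$ are obtained from those of $G[Z]$ by a substitution. Hence every constraint of $G[Z]$ is a constraint of $G$.*

*Proof.* Let $P^Z(y,z)$ be the sum over paths from $y$ to $z$ whose only node in $Z$ is $z$. For $t\in Z$,

$$P(y,t)=\sum_{z\in Z(y)}P^Z(y,z)\,P(z,t).\tag{2}$$

For the symbol on an edge $z\to z'$ of $G[Z]$, substitute the sum over paths from $z$ to $z'$ with no interior node in $Z$. This gives $P_{ZZ}$. For the symbol on a link $z\sim z'$, substitute $\sum_{y\sim y'}\omega_{yy'}P^Z(y,z)P^Z(y',z')$. By (2), this gives $\Sigma_{ZZ}$. ∎

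We call $Z\supseteq O$ a *complete choke set* if $G[Z]$ and $G$ have the same constraints. To find a small one, we first treat path sums alone. The next lemma, which we use twice, is the central step. Put

$$\kappa(q,h)=(h+1)\bigl(q^2h(q+h+1)+1\bigr).$$

**Lemma 3.2** *Let $u_i\to v_i\to w_i$, for $i=1,\dots,N$, be paths with $v_1<\dots<v_N$. Let $x_i,\alpha_i\in\mathbb F^q$ and $g_i,\rho_i\in\mathbb F^h$, and set $Q_{ji}=x_j\cdot\alpha_i$ and $H_{ji}=g_j\cdot\rho_i$. Suppose that*

$$H_{ji}=Q_{ji}\,P(w_j,u_i)\quad\text{whenever }j<i,\tag{3}$$

*and that $Q_{ii}=0$ and $H_{ii}\neq0$ for all $i$. Then $N\le\kappa(q,h)$.*

*Proof.* Let $L$ be the set of indices $i$ for which the tensor $\alpha_i\otimes\alpha_i\otimes\rho_i$ is not in the $\mathbb F$-span of the corresponding tensors with larger index. Then $|L|\le q^2h$. If $k\notin L$, the $k$th tensor is a combination of those with index $i\in L$, $i>k$.

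Let $\gamma$ be the vector listing all coordinates of $\alpha_i$ and $\rho_i$ for $i\in L$. Write $\partial_k=\partial/\partial\lambda_{v_kw_k}$. Let $R$ be the set of indices $k$ for which $\partial_k\gamma$ is not in the span of the vectors $\partial_l\gamma$ with $l<k$. Then $|R|\le(q+h)q^2h$.

Removing $L\cup R$ leaves at most $|L|+|R|+1$ runs of consecutive indices. We claim that $H_{jk}=0$ whenever $j<k$ lie in the same run.

No index from $j$ to $k$ belongs to $R$, so $\partial_k\gamma=\sum_{l<j}c_l\,\partial_l\gamma$ for some $c_l\in\mathbb F$. The derivation

$$\delta=\partial_k-\sum_{l<j}c_l\,\partial_l$$

therefore annihilates $\alpha_i$ and $\rho_i$ for every $i\in L$. For $l<j$ there is no path from $w_j$ to $v_l$. Hence (1) gives

$$\delta P(w_j,u_i)=\pi\,P(w_k,u_i),\qquad\text{where }\pi=P(w_j,v_k).$$

Take $i\in L$ with $i>k$, and apply $\delta$ to (3):

$$\delta g_j\cdot\rho_i=(\delta x_j\cdot\alpha_i)\,P(w_j,u_i)+\pi\,Q_{ji}\,P(w_k,u_i).$$

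Multiply by $Q_{ji}Q_{ki}$, and use (3) for the pairs $(j,i)$ and $(k,i)$ to remove the two path sums that depend on $i$:

$$Q_{ki}\bigl[\,Q_{ji}(\delta g_j\cdot\rho_i)-(\delta x_j\cdot\alpha_i)H_{ji}\,\bigr]=\pi\,Q_{ji}^2H_{ki}.\tag{4}$$

With $j$ and $k$ fixed, each side of (4) is a linear function of $\alpha_i\otimes\alpha_i\otimes\rho_i$. Since $k\notin L$, equation (4) also holds for $i=k$. There the left side is zero and $H_{kk}\ne0$, so either $Q_{jk}=0$ or $\pi=0$. In the second case $P(w_j,u_k)=0$, because $u_k\to v_k$. In both cases (3) gives $H_{jk}=0$, as claimed.

On each run, then, $H$ is triangular with nonzero diagonal. Since $H$ has rank at most $h$, a run has at most $h$ indices. Hence $N\le(h+1)(|L|+|R|+1)\le\kappa(q,h)$. ∎

Now fix nonempty sets $S$ and $T$ of nodes, which may overlap. Write

$$M=P_{ST},\qquad a_y=(P(s,y))_{s\in S},\qquad b_y=(P(y,t))_{t\in T}.$$

By (1), $\partial M/\partial\lambda_{yz}=a_yb_z^{\top}$. We call a matrix $\xi\in\mathbb F^{S\times T}$ *normal* for $(S,T)$ if $a_y^{\top}\xi\,b_z=0$ for every edge $y\to z$. The gradient of a relation of $M$ is an example.

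**Lemma 3.3** *If $\xi$ is normal for $(S,T)$, then at most $\kappa(|S|,|S||T|)$ nodes $v\notin S$ have a parent $u$ and a child $w$ with $a_u^{\top}\xi\,b_w\ne0$.*

*Proof.* List these nodes as $v_1<\dots<v_N$, with corresponding parents $u_i$ and children $w_i$. Define $\partial_j$ as before, and set

$$Q_{ji}=a_{v_j}^{\top}\xi\,b_{v_i},\qquad H_{ji}=-a_{u_i}^{\top}(\partial_j\xi)\,b_{v_i}.$$

These have the form required in Lemma 3.2, with $q=|S|$ and $h=|S||T|$. Since $v_i\notin S$, the vector $a_{v_i}$ is a combination of the vectors $a_y$ of its parents. So $Q_{ii}=0$ by normality.

Applying $\partial_j$ to the identity $a_{u_i}^{\top}\xi\,b_{v_i}=0$ and using (1), we obtain

$$H_{ji}=Q_{ji}\,P(w_j,u_i)+P(v_i,v_j)\,a_{u_i}^{\top}\xi\,b_{w_j}.$$

For $j<i$ the last term vanishes, which gives (3). For $j=i$ we get $H_{ii}=a_{u_i}^{\top}\xi\,b_{w_i}\ne0$. Lemma 3.2 applies. ∎

Adding an edge $u\to w$ with $u<w$ and with symbol $\tau$ changes $M$ to $M+\tau a_ub_w^{\top}$. Lemma 3.3 controls the edges around a node that destroy a relation to first order in $\tau$. A relation might also fail only at a higher order. The next lemma covers both cases, at the cost of two extra terms.

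**Lemma 3.4** *Suppose $f$ is a relation of $M$ but not of $M+\tau a_ub_w^{\top}$. Then there are $\xi\in\mathbb F^{S\times T}$, $\alpha\in\mathbb F^S$, and $\beta\in\mathbb F^T$ such that $a_u^{\top}\xi\,b_w\ne0$, such that $\alpha\cdot a_u=0$, and such that*

$$[y,z]:=a_y^{\top}\xi\,b_z+(\alpha\cdot a_y)\,P(z,u)+P(w,y)\,(\beta\cdot b_z)\tag{5}$$

*vanishes for every edge $y\to z$.*

*Proof.* For a matrix $X$ and vectors $A,B$ of indeterminates, expand

$$f(X+\tau AB^{\top})=\sum_{k\ge0}\tau^kf_k(X,A,B).$$

Each $f_k$ is homogeneous of degree $k$ in $A$. Differentiating in $\tau$ shows that $A^{\top}(\nabla_Xf_k)B=(k+1)f_{k+1}$.

At the point $(M,a_u,b_w)$, the polynomial $f_0$ vanishes but not every $f_k$ does. Choose $k$ so that $f_k$ vanishes there and $f_{k+1}$ does not. Let $\xi,\alpha,\beta$ be the gradients of $f_k$ in $X,A,B$ at that point.

Then $a_u^{\top}\xi\,b_w\ne0$. Euler's identity gives $\alpha\cdot a_u=kf_k(M,a_u,b_w)=0$. Differentiating the identity $f_k(M,a_u,b_w)=0$ with respect to $\lambda_{yz}$ gives $[y,z]=0$. ∎

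**Theorem 3.5** *Let $p=\min(|S|,|T|)$ and $r=\max(|S|,|T|)$. There is a set $Z\supseteq S\cup T$ with at most*

$$\mu(p,r)=\bigl(\kappa(p+1,(p+1)(r+1))+1\bigr)\,\kappa(p,pr)=O(p^{10}r^6)$$

*further nodes such that $P_{ST}$ has the same relations in $G[Z]$ as in $G$.*

*Proof.* Links play no part in this statement. Reversing all edges if necessary, we may assume that $|S|=p$.

Add edges that respect the order of the nodes, one at a time, for as long as this can be done without destroying a relation of $P_{ST}$. Call the result $G^*$. Let $v_1<\dots<v_N$ be the nodes outside $S\cup T$ for which $G^*$ has a path $u_i\to v_i\to w_i$ but no edge $u_i\to w_i$. Put

$$Z=S\cup T\cup\{v_1,\dots,v_N\}.$$

In $G^*$, an interior node of a path can be skipped whenever it lies outside $Z$. So every edge of $G[Z]$ is an edge of $G^*$, and the matrix $P_{ST}$ of $G[Z]$ is obtained from that of $G^*$ by setting some symbols to zero. Every relation in $G$ therefore holds in $G[Z]$. The converse follows from the substitution in Lemma 3.1.

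It remains to bound $N$. From here on, all path sums are computed in $G^*$. By maximality, adding $u_i\to w_i$ destroys a relation. Lemma 3.4 supplies $\xi_i,\alpha_i,\beta_i$, and we write $[y,z]_i$ for the corresponding expression (5).

Extend $\xi_i$ by zeros to the rows $S\cup\{w_i\}$ and the columns $T\cup\{u_i\}$. Then add $\alpha_i$ to column $u_i$ and $\beta_i$ to row $w_i$. Pairing the resulting matrix with the extended vectors $a_y$ and $b_z$ gives exactly $[y,z]_i$, so this matrix is normal for the enlarged sets. For $j<i$, the node $v_j$ is not in $S\cup\{w_i\}$. By Lemma 3.3, for each $i$ there are at most

$$K=\kappa(p+1,(p+1)(r+1))$$

indices $j<i$ with $[u_j,w_j]_i\ne0$.

Select the largest index $i$, discard these at most $K$ earlier indices, and repeat with the indices that remain. We select at least $N/(K+1)$ indices, and $[u_j,w_j]_i=0$ for any two selected indices $j<i$. For such a pair $u_j<v_j<v_i<w_i$, so $P(w_i,u_j)=0$. The equation $[u_j,w_j]_i=0$ thus reads

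$$a_{u_j}^{\top}\xi_i\,b_{w_j}=-(\alpha_i\cdot a_{u_j})\,P(w_j,u_i).$$

This is (3), with $H_{ji}=a_{u_j}^{\top}\xi_i\,b_{w_j}$ and $Q_{ji}=-\alpha_i\cdot a_{u_j}$. Lemma 3.4 gives $H_{ii}\ne0$ and $Q_{ii}=0$. By Lemma 3.2, $N/(K+1)\le\kappa(p,pr)$. ∎

Trek sums need one more step, because every node carries an error and can be the source of a trek. From now on $T=O$, so that $b_y\in\mathbb F^n$. For $W\supseteq O$, let $\mathcal B_W(y)$ be the span of the vectors $b_z$ with $z\in W(y)$. By (2) and Lemma 2.1,

$$b_y\in\mathcal B_W(y),\qquad\mathcal B_{W'}(y)\subseteq\mathcal B_W(y)\quad\text{if }W\subseteq W'.\tag{6}$$

If $y\notin O$, then

$$b_y=\sum_{y\to w}\lambda_{yw}b_w,\qquad\mathcal B_W(y)\subseteq\sum_{y\to w}\mathcal B_W(w).\tag{7}$$

When $y\in W$, the inclusion in (7) follows from the equation beside it. When $y\notin W$, it holds because $W(y)$ is the union of the sets $W(w)$.

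Define $m_0=0$ and $m_d=n^d+(n+n^d)m_{d-1}$. In particular, $m_2=n^3+2n^2$.

**Lemma 3.6** *Let $\Phi$ be a symmetric $d$-linear form on $\mathbb F^n$. There is a set $W\supseteq O$ with $|W\setminus O|\le m_d$ that has the following property. Whenever $\Phi(b_{y_1},\dots,b_{y_d})=0$, the form $\Phi$ vanishes on all of $\mathcal B_W(y_1)\times\dots\times\mathcal B_W(y_d)$.*

*Proof.* We use induction on $d$. For $d=0$, take $W=O$.

Let $\mathbb K\subseteq\mathbb F$ be the field generated over $\mathbb R$ by the coefficients of $\Phi$. Its transcendence degree is at most $n^d$. Let $\Lambda_y$ be the set of symbols on edges leaving $y$, and let $\mathbb K_y$ be generated over $\mathbb K$ by the symbols on edges leaving nodes later than $y$. Call $y$ *exceptional* if $\Lambda_y$ is algebraically dependent over $\mathbb K_y$.

Adjoin the sets $\Lambda_y$ to $\mathbb K$, from the last node to the first. Each raises the transcendence degree by at most $|\Lambda_y|$, and by less if $y$ is exceptional. The total increase is at least $\sum_y|\Lambda_y|-n^d$. So at most $n^d$ nodes are exceptional.

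Let $W_0$ consist of $O$ and the exceptional nodes. For each $z\in W_0$, the induction hypothesis applied to the form $\Phi(b_z,\cdot,\dots,\cdot)$ gives a set $W_z$. Let $W$ be the union of $W_0$ and these sets. Then $|W\setminus O|\le m_d$.

We prove the required property by downward induction on the earliest node $y$ among $y_1,\dots,y_d$. If $y\in W_0$, then $\mathcal B_W(y)$ is spanned by $b_y$, and the property follows from the choice of $W_y$ and (6).

Suppose instead that $y\notin W_0$, and that $y$ occurs in exactly the first $k$ positions. Expand these $k$ arguments by (7). The equation $\Phi(b_{y_1},\dots,b_{y_d})=0$ becomes a polynomial equation in $\Lambda_y$ with coefficients in $\mathbb K_y$. As $y$ is not exceptional, all these coefficients vanish. By symmetry of $\Phi$, they are positive integer multiples of the values

$$\Phi(b_{w_1},\dots,b_{w_k},b_{y_{k+1}},\dots,b_{y_d}),$$

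where $w_1,\dots,w_k$ range over the children of $y$. Every node here is later than $y$, so the property holds for these tuples. The inclusion in (7) and multilinearity give it for the original tuple. ∎

**Theorem 3.7** *Every diagram has a complete choke set for $O$ with at most*

$$N(n)=r+\mu(n,r)=O(n^{28})$$

*nodes, where $r=n(n+1)(n+2)$.*

*Proof.* Write $b\odot c=bc^{\top}+cb^{\top}$. Let $\mathcal E$ be the $\mathbb F$-span of the matrices $b_y\odot b_{y'}$ with $y\sim y'$. Choose a set $Y$ of at most $n(n+1)/2$ linked pairs whose matrices form a basis of $\mathcal E$.

Since $\mathbb F$ is infinite, there is a linear functional on symmetric matrices that vanishes on $\mathcal E$ and on none of the finitely many matrices $b_z\odot b_{z'}$ outside $\mathcal E$. Equivalently, there is a symmetric bilinear form $\Phi$ such that, for all nodes $z$ and $z'$,

$$\Phi(b_z,b_{z'})=0\iff b_z\odot b_{z'}\in\mathcal E.$$

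Apply Lemma 3.6 to $\Phi$, and let $S$ consist of the resulting set $W$ and the nodes that appear in $Y$. Then $|S|\le r$. By Lemma 3.6 and (6),

$$b_s\odot b_{s'}\in\mathcal E\quad\text{whenever }y\sim y',\ s\in S(y),\ s'\in S(y').\tag{8}$$

Apply Theorem 3.5 to $S$ and $T=O$, obtaining $Z$ with $|Z|\le N(n)$. We mark quantities computed in $G[Z]$ with a bar, and we take their spans over the rational functions in the symbols of $G[Z]$. The families $(b_s)_{s\in S}$ and $(\bar b_s)_{s\in S}$ have the same relations.

Let $\bar{\mathcal E}$ be the span of the matrices $\bar b_y\odot\bar b_{y'}$ for $(y,y')\in Y$. Linear dependence is expressed by the vanishing of minors. So these matrices are independent, and (8) holds with bars.

Suppose $z\sim z'$ in $G[Z]$, say $z\in Z(y)$ and $z'\in Z(y')$ with $y\sim y'$ in $G$. By (2) and Lemma 2.1, $\bar b_z$ is a combination of the vectors $\bar b_s$ with $s\in S(z)\subseteq S(y)$. The same holds for $z'$ and $y'$. Hence $\bar b_z\odot\bar b_{z'}\in\bar{\mathcal E}$. Summing over the links of $G[Z]$, we find rational functions $c_{yy'}$ with

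$$\bar\Sigma_{OO}=\sum_{(y,y')\in Y}c_{yy'}\,\bar b_y\odot\bar b_{y'}.\tag{9}$$

Now let $f$ be a constraint of $G$. Set to zero the symbols of all links outside $Y$, and rescale the others. For indeterminates $t_{yy'}$, this gives

$$f\Bigl(\sum_{(y,y')\in Y}t_{yy'}\,b_y\odot b_{y'},\ P_{OO}\Bigr)=0.$$

The coefficient of each monomial in the $t_{yy'}$ is a relation of $(b_s)_{s\in S}$, so the same identity holds with bars. Substituting $t_{yy'}=c_{yy'}$ and using (9), we get $f(\bar\Sigma_{OO},\bar P_{OO})=0$. Thus $f$ is a constraint of $G[Z]$. Lemma 3.1 gives the converse. ∎

## 4 Application to Latent Variable Models

We now read a diagram as the system of equations

$$X_z=\sum_{y\to z}\lambda_{yz}X_y+E_z.$$

The errors have a positive definite covariance matrix, with entry $\omega_{yy'}$ for linked nodes and zero otherwise. No other restriction is placed on the parameters. Then $P(y,z)$ is the total effect of $X_y$ on $X_z$, and $\Sigma(z,z')$ is the covariance of $X_z$ and $X_{z'}$ (Wright 1934).

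The admissible parameters form a nonempty open set. So a polynomial vanishes structurally exactly when it is a constraint in the sense of Section 3, and Theorem 3.7 is the main theorem stated in the introduction. It has the following consequence.

**Theorem 4.1** *Let $f$ be a real polynomial in the covariances and total effects of $n$ variables. There is a finite list of patterns, each with at most $N(n)$ nodes, such that $f$ vanishes structurally in a diagram if and only if the diagram fits a pattern on the list. If $f$ has rational coefficients, the list can be computed from $f$.*

*Proof.* Up to renaming latent nodes, list the patterns with at most $N(n)$ nodes that have $f$ as a constraint. For rational $f$, each candidate can be checked by expanding a polynomial.

If $G$ fits a listed pattern by means of $Z$, then $G[Z]$ arises from that pattern by setting symbols to zero. So $f$ is a constraint of $G[Z]$, and hence of $G$. Conversely, if $f$ is a constraint of $G$, the projection supplied by Theorem 3.7 is on the list, and $G$ fits it. ∎

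The list depends only on $f$ and serves for graphs of every size. For a tetrad difference, the tetrad representation theorem says that patterns with at most one additional node are enough.

Other polynomials can have patterns of quite different kinds. The pentad vanishes on the off-diagonal entries of any symmetric $5\times5$ matrix of rank at most two. One pattern for it consists of two common factors. Another uses a single node $x$ that lies on every trek between two distinct measured variables, on either side. Shafer, Kogan, and Spirtes call such a node a weak choke point. With $c_i=P(x,i)$, inclusion and exclusion give

$$\Sigma(i,j)=c_i\Sigma(x,j)+\Sigma(x,i)c_j-c_ic_j\Sigma(x,x)\qquad(i\ne j),$$

and the right side defines a symmetric matrix of rank at most two.

Because total effects are allowed in $f$, the theorem also covers identification formulas. A rational formula for a total effect in terms of measured covariances becomes a constraint when its denominator is cleared. Any such formula that is valid in $G$ is therefore valid in the projection onto a complete choke set.

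The next result limits what constraints can tell us about the dimension of a latent variable.

**Corollary 4.2** *Let $Z$ be a complete choke set. Replace every variable outside $Z$ by a vector of any finite positive dimension. Allow arbitrary coefficient matrices on the edges, and arbitrary error covariances within a vector and between linked nodes. The resulting model has the same constraints as the original.*

*Proof.* The enlarged diagram has the same projection onto $Z$, so it has every constraint of $G$. It also contains a copy of $G$, so it has no others. ∎

Thus all the equality constraints together depend on the unidimensionality of at most $N(n)$ variables. A suitable set of them can be found without computing any constraint.

**Theorem 4.3** *Every inclusion-minimal complete choke set has at most $N(n)$ nodes. One can be found by a randomized algorithm, with bounded error probability, in time polynomial in the size of $G$.*

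*Proof.* Let $Z$ be minimal. Theorem 3.7 applied to $G[Z]$ gives a set $W\subseteq Z$ with at most $N(n)$ nodes. By Lemma 2.1, $W$ is complete for $G$, so $W=Z$.

By Lemmas 2.1 and 3.1, every superset of a complete choke set is complete. We therefore reach a minimal one by starting with all the nodes and removing each latent node in turn, provided the set stays complete.

To test completeness, note that the constraints of $G[Z]$ and of $G$ form nested prime ideals. They coincide exactly when the two parametrizations of $(\Sigma_{OO},P_{OO})$ have Jacobian matrices of equal generic rank. The entries of these matrices have degree at most twice the number of nodes, and they can be evaluated in polynomial time using (1). Evaluation at random integers of polynomial bit length gives the ranks with high probability (Schwartz 1980). ∎

The method also applies to higher moments, which are used in non-Gaussian models (see Robeva and Seby 2021). Suppose the errors are independent and have finite moments of order $d$. The $k$th cumulant tensor of the measured variables is then $C_k=\sum_y\omega_{y,k}\,b_y^{\otimes k}$, where we treat the error cumulants $\omega_{y,k}$ as symbols. For the projection, put

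$$\bar C_k=\sum\bar\omega_{z_1\cdots z_k}\,\bar b_{z_1}\otimes\dots\otimes\bar b_{z_k}.$$

The sum is over the tuples contained in some set $Z(y)$, and the symbols are symmetric in their indices.

**Theorem 4.4** *Fix $d\ge2$. For every directed acyclic graph there is a set $Z\supseteq O$, of size bounded by a polynomial in $n$ depending only on $d$, such that $(P_{OO},C_2,\dots,C_d)$ and $(\bar P_{OO},\bar C_2,\dots,\bar C_d)$ have the same relations.*

*Proof.* For each $k=2,\dots,d$, carry out the proof of Theorem 3.7 as far as (8). Use symmetrized products of $k$ vectors in place of $\odot$, the tuples $(y,\dots,y)$ in place of linked pairs, and Lemma 3.6 in degree $k$. Let $S$ be the union of the resulting sets. For fixed $d$, its size is $O(n^{d(d+1)/2})$.

Apply Theorem 3.5 once, to $S$ and $O$. As in (9), each $\bar C_k$ is a combination of the chosen basis tensors $\bar b_y^{\otimes k}$. Symbols of different orders are distinct, so the final substitution can be made for all $k$ at once. The converse follows by substitution, as in Lemma 3.1. ∎

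## 5 Conclusion

Model search by tetrad differences rests on the fact that a structurally vanishing difference points to particular nodes and particular separations. Theorem 4.1 shows that the same is true of every polynomial equality constraint in a recursive linear model. Three limits of the result should be noted.

1. *The bound is probably far from sharp.* Some quadratic growth is necessary. Take $m$ pairs of measured exogenous variables and $m$ pairs of measured outcomes. Join each pair of the first kind to each pair of the second through a latent node of its own. Projecting out any of these latent nodes destroys a vanishing tetrad difference, so all $m^2=n^2/16$ of them are needed. We do not know the true exponent. The enumeration in Theorem 4.1 is also impractical, and we have not determined an explicit list for the pentad.

2. *Sign constraints behave differently.* Take two paths $p_0\to\dots\to p_m$ and $q_0\to\dots\to q_m$ whose four endpoints are measured. For each $k$, add a node $v_k$ with parents $p_{k-1},q_{k-1}$ and children $p_k,q_k$. With positive coefficients, the $2\times2$ matrix of effects across each stage has positive determinant. Hence
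$$\Sigma(p_0,p_m)\Sigma(q_0,q_m)-\Sigma(p_0,q_m)\Sigma(q_0,p_m)>0.$$
A projection that omits any $v_k$ contains disjoint paths from $p_0$ to $q_m$ and from $q_0$ to $p_m$. Making all other coefficients small then reverses the sign. So no set of bounded size preserves the inequalities entailed by positive coefficients.

3. *The proof uses acyclicity.* The order of the nodes enters Lemmas 3.2, 3.3, and 3.6 and Theorem 3.5. We do not know whether models with feedback have small complete choke sets.
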